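\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Exact Event-triggered Dynamic Average Consensus of Predictable Signals with Any Minimum Inter-event Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks for which reference signals dynamic average consensus (DAC) can combine a vanishing estimation error with a positive minimum inter-event interval. Xu, Duan, Wen and Sun claimed this combination for all bounded signals with bounded derivatives.
First, it is shown that no deterministic causal scheme achieves it, and that their convergence theorem already fails for one sinusoid.
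Second, a model-free scheme that respects any prescribed minimum inter-event interval is constructed for strongly connected digraphs whose agents share a clock and know their out-degrees. If the references are bounded, Lipschitz and predictable, in the sense that the past determines the future among their limit signals, then the error tends to zero and the inter-event intervals even tend to infinity. Almost periodic and band-limited references with unknown spectra are predictable. The scheme uses unbounded memory, and finite packets whose length may grow arbitrarily slowly.
Third, on every strongly connected graph that is not complete, predictability is proved to be the weakest sufficient hypothesis among those that depend only on the limit signals.
Finally, a class given by log-convex bounds on all derivatives is shown to admit the combination precisely when it is quasi-analytic.
\end{abstract}

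\section{Introduction}\label{sec1}
In the dynamic average consensus (DAC) problem \cite{Spanos}, every agent of a network measures one time-varying signal and has to follow the mean of all of them. Applications are reviewed in \cite{Tutorial}. If neighbors communicate continuously, nonsmooth algorithms drive the estimation error to zero under derivative bounds alone \cite{Chen,EDCHO}, and adaptive gains remove the need for special initial states and global parameters \cite{GeorgeFreeman}.

A digital network transmits only at separated instants, which motivates event-triggered designs \cite{Nowzari}. Those that use no signal model fall into two groups. In the first group the inter-event intervals have a uniform positive lower bound, but a residual error is tolerated \cite{Kia,Qian}. In the second the error vanishes, but only Zeno behavior is excluded \cite{GeorgeYi}. A tension of this kind is familiar from event-triggered control under disturbances \cite{Borgers}.

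More is possible with prior knowledge. Polynomials of known degree, and other signals with a known linear model, can be tracked exactly, also in discrete time \cite{Zhu,Bai,Tutorial}. For signals of known bandwidth, a predictive prefilter followed by a cascade of averaging steps gives an arbitrarily small error \cite{VanScoy}. The tutorial \cite{Tutorial} remarks informally that exact tracking of arbitrarily fast signals needs some prior information. It does not identify the weakest such information.

Xu, Duan, Wen and Sun \cite[Theorems 1 and 2]{Xu} stated that bounds on the signals and their first derivatives suffice for zero error together with a uniform minimum inter-event interval. Their Lyapunov function, however, contains triggering variables that are reset upward at every event, and these jumps are omitted when its derivative is integrated. It is shown below that the statement itself is false. The question is therefore on which signals the two properties are compatible, and whether one scheme can serve all such signals without knowing which of them it faces.

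This paper answers that question for deterministic schemes. The contributions are the following.
\begin{enumerate}
\item One scheme achieves zero error for all bounded Lipschitz references that are \emph{predictable} (Definition~\ref{def1}). In contrast to \cite{Zhu,Bai,VanScoy}, it needs no model, frequency or bandwidth. On this class it gives more than was claimed in \cite{Xu}: the minimum inter-event interval $\tau$ is chosen freely, the inter-event intervals tend to infinity, and the graph may be any strongly connected digraph. On other bounded Lipschitz references the limiting error can be made $O(\tau)$, which is the optimal order on a fixed graph. The price is a common clock, unbounded memory and slowly growing packets.
\item The signal class cannot be enlarged. If the graph is not complete, every hypothesis on the limit signals under which some scheme has both properties implies predictability. On every graph, complete or not, log-convex bounds on all derivatives suffice if and only if they satisfy the Denjoy--Carleman condition. These negative results allow unlimited packets, knowledge of the graph, and a minimum inter-event interval that depends on the signals.
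\end{enumerate}

Several ingredients are borrowed. The forecasts use Lorenz's method of analogues \cite{Lorenz}. Predicting in order to offset the latency of averaging appears in \cite{VanScoy}, and sending pieces of future trajectories is the idea of packetized predictive control \cite{Quevedo}. Testing for events at clock ticks is periodic event-triggering \cite{Heemels}, and the ratio used on digraphs comes from push-sum \cite{Kempe}. Conditions under which the past determines the future are classical in dynamics \cite{Hochman}. What appears to be new is the multiscale triggering mechanism and the matching sufficiency and necessity theorems.

\section{Preliminaries}\label{sec2}
\subsection{Notation}
The all-ones vector is $\mathbf{1}$ and the identity matrix is $I$. A signal $r:[0,\infty)\to\mathbb{R}$ is extended by $r(t)=r(0)$ for $t<0$, and its translates are written $r^{t}=r(t+\cdot)$. For bounded functions on $\mathbb{R}$, put
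\[
\dist(f,g)=\sup_{u\in\mathbb{R}}e^{-|u|}|f(u)-g(u)|.
\]
Within a uniformly bounded family, convergence in this metric is locally uniform convergence.

\subsection{Graph theory}
There are $n\geq2$ agents, joined by a digraph $\mathcal{G}$ without self-loops. Agent $i$ hears the agents in $\mathcal{N}_i$, its in-neighbors, and is heard by $d_i$ agents. The graph is complete if every agent hears all the others.

\begin{assumption}\label{as1}
The digraph $\mathcal{G}$ is strongly connected.
\end{assumption}

Define $W=[w_{ij}]$ by $w_{ij}=1/(1+d_j)$ for $j\in\mathcal{N}_i\cup\{i\}$ and $w_{ij}=0$ otherwise. This matrix is column stochastic and primitive. Let $\phi$ be its positive Perron vector, with $W\phi=\phi$ and $\mathbf{1}^T\phi=1$. Put $\Phi=\phi\mathbf{1}^T$ and $\underline{\phi}=\min_i\phi_i$. Throughout, vectors and matrices are measured in the weighted maximum norm $\|y\|=\underline{\phi}\max_i|y_i|/\phi_i$. It satisfies
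\begin{equation}\label{eq:norm}
\underline{\phi}\max_i|y_i|\leq\|y\|\leq\max_i|y_i|,\qquad\|W\|=1.
\end{equation}
By the Perron--Frobenius theorem there are $\kappa\geq1$ and $\rho\in(0,1)$ such that, for all $l\geq0$,
\begin{equation}\label{eq:mix}
\|W^l-\Phi\|\leq\kappa\rho^l,\qquad\|W^l(W-I)\|\leq2\kappa\rho^l.
\end{equation}

\subsection{Reference signals}\label{sec2.3}
Agent $i$ measures a scalar reference $r_i(t)$. The tuple $(r_1,\ldots,r_n)$ is called a profile, and $\bar r=\frac1n\sum_ir_i$. A signal is \emph{admissible} if it is bounded and globally Lipschitz.

\begin{assumption}\label{as2}
The references are admissible. That is, $|r_i(t)|\leq\epsilon_1$ and $|r_i(t)-r_i(s)|\leq\epsilon_2|t-s|$ for all $i,t,s$, with constants that the agents need not know.
\end{assumption}

For admissible $r$, let $\Omega(r)$ be the set of locally uniform limits of $r^{t}$ along sequences $t\to\infty$. Its elements are the \emph{limit signals} of $r$. The set $\Omega(r)$ is translation invariant. By the Arzel\`a--Ascoli theorem, every sequence of translates of $r$ has a convergent subsequence.

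\begin{definition}\label{def1}
An admissible signal $r$ is \emph{predictable} if any two elements of $\Omega(r)$ that agree on $(-\infty,0]$ are equal.
\end{definition}

An admissible signal is predictable if, up to a term tending to zero, it is one of the following:
\begin{enumerate}
\item[(a)] an almost periodic function, possibly nonsmooth and with infinitely many frequencies;
\item[(b)] a function that is bounded and holomorphic on a strip around the real axis, such as a bounded band-limited signal;
\item[(c)] a real-analytic output along a bounded trajectory of a real-analytic vector field on $\mathbb{R}^d$, possibly chaotic;
\item[(d)] a drifting tone $a(t)\sin\vartheta(t)$ with $a$ and $\dot\vartheta$ bounded, $\dot a\to0$ and $\ddot\vartheta\to0$.
\end{enumerate}
In case (a) the limit signals are almost periodic. In the other cases they are real analytic: by Montel's theorem in (b), as outputs of complete trajectories in (c), and as sinusoids or constants in (d). In all cases a difference of two limit signals that vanishes on a half-line vanishes identically.

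\subsection{Problem formulation}
A \emph{scheme}, with fixed parameters and initial states, deterministically assigns to each profile under consideration the estimates $x_i(t)$, $t\geq0$, and the times and contents of all broadcasts. Only two properties are required.
\begin{enumerate}
\item[(P1)] Profiles that agree on $[0,t]$ produce the same estimates and broadcasts on $[0,t)$.
\item[(P2)] For any set $S$ of agents, their estimates at time $t$ are determined by their own references and by the times and contents of the broadcasts made during $[0,t]$ by their in-neighbors outside $S$.
\end{enumerate}
In particular, timing and silence may carry information. The estimation error is $\tilde x_i=x_i-\bar r$.

A class $\mathcal{C}$ of admissible signals is \emph{solvable} if there is a scheme such that, for every profile in $\mathcal{C}^n$ and every agent $i$, $\tilde x_i(t)\to0$ and the inter-event intervals of agent $i$ have a positive lower bound. The bound may depend on the profile. The aim is to identify solvable classes and to solve them by a single scheme.

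\section{Main results}\label{sec3}
The scheme is described in Sections~\ref{sec3.1}--\ref{sec3.3}. The theorems and a discussion follow.

\subsection{Forecast-based DAC algorithm}\label{sec3.1}
The agents share a clock and three freely chosen parameters: a period $\tau>0$, a tolerance $\theta>0$, and a nondecreasing unbounded function $B:[0,\infty)\to[1,\infty)$ that limits the packet length. Round $k=0,1,\ldots$ lasts from $t_k=k\tau$ to $t_{k+1}$. Define
\begin{align}
m_k&=\lfloor\log_{10}B(t_k)\rfloor,\qquad\theta_v=4^{-v^2}\theta,\notag\\
v_k&=\max\{v\in\{0,\ldots,m_k\}:2^v\text{ divides }k\},\notag\\
I_k&=[t_{k+1},\,t_{k+1}+4^{v_k}\tau).\label{eq:level}
\end{align}
We call $v_k$ the level and $I_k$ the window of round $k$. Rounds of high level are rare, look far ahead and use a small threshold $\theta_{v_k}$.

Agent $i$ stores functions $z_i(s)$ and $\hat y_i(s)$ of a \emph{target time} $s$, and a copy of $w_{ij}\hat y_j(s)$ for each $j\in\mathcal{N}_i$. Each is a finite table, that is, a step function with bounded support. The initial tables are arbitrary, and the copies need not be consistent.

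At time $t_k$, agent $i$ computes a forecast $p_i^k$ of its own reference, as in Section~\ref{sec3.3}, and forms
\begin{equation}\label{eq:y}
y_i(s)=z_i(s)+p_i^k(s),\qquad s\in I_k.
\end{equation}
It then applies the mechanism of Section~\ref{sec3.2}, which may refresh $\hat y_i$. At time $t_{k+1}$, before the next round starts, it sets
\begin{equation}\label{eq:z}
z_i(s)\leftarrow\sum_{j=1}^nw_{ij}\hat y_j(s)-p_i^k(s),\qquad s\in I_k.
\end{equation}
Entries outside $I_k$ are left unchanged. The output is $\xi_i(t)=z_i(t)+r_i(t)$.

An auxiliary copy of the same procedure is run with every reference replaced by the constant $1$. If $\omega_i(t)$ denotes its output, the estimate is
\begin{equation}\label{eq:x}
x_i(t)=\frac{\xi_i(t)}{\max\{\omega_i(t),(1+t)^{-1}\}}.
\end{equation}

\subsection{Multiscale event-triggered mechanism}\label{sec3.2}
Agent $i$ triggers in round $k$ if
\begin{equation}\label{eq:trig}
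\sup_{s\in I_k}|y_i(s)-\hat y_i(s)|>\theta_{v_k}.
\end{equation}
In that case it sets
\begin{equation}\label{eq:refresh}
\hat y_i(s)\leftarrow R_k(y_i(s)),\qquad s\in I_k,
\end{equation}
where $R_k$ rounds to a nearest integer multiple of $\theta_{m_k}$.

The main and auxiliary copies are tested separately. If at least one triggers, agent $i$ broadcasts one packet containing $d_i$ and the refreshed values. It does so at time $t_k+\varsigma_i$, where the offset $\varsigma_i\in[0,\tau)$ is its own fixed choice. The packet may be delayed, provided that it arrives before $t_{k+1}$.

\subsection{Model-free forecast law}\label{sec3.3}
Agent $i$ compares its recent history with its earlier history through
\begin{equation}\label{eq:D}
D_i(k,l)=\frac{1}{1+l}+\sup_{u\geq0}e^{-u}|r_i(t_k-u)-r_i(t_l-u)|.
\end{equation}
Let $l_i(k)$ be the smallest minimizer over the integers $0\leq l\leq k/2$. The forecast replays what followed that instant:
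\begin{equation}\label{eq:p}
p_i^k(s)=r_i\bigl(\min\{t_{l_i(k)}+[s]_k-t_k,\;t_k\}\bigr),\quad s\geq t_k.
\end{equation}
Here $[s]_k$ is the largest multiple of $2^{-m_k}\tau$ not exceeding $s$. Only values measured up to $t_k$ are used.

\subsection{Main theorems}\label{sec3.4}
The first two theorems describe the scheme (\ref{eq:level})--(\ref{eq:p}).

\begin{theorem}\label{thm1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\tau$, $\theta$, $B$ and the initial tables be arbitrary.
\begin{enumerate}
\item[(i)] If all references are predictable, then $\tilde x_i(t)\to0$ as $t\to\infty$ for every $i$.
\item[(ii)] In any case, $\limsup_{t\to\infty}|\tilde x_i(t)|\leq C(\theta+\epsilon_2\tau)$, where $C$ depends only on $\mathcal{G}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
In the setting of Theorem~\ref{thm1}, all inter-event intervals are at least $\tau$, and a packet sent at time $t$ has $o(B(t))$ bits as $t\to\infty$. If all references are predictable, then each agent either has finitely many events or has inter-event intervals that tend to infinity.
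\end{theorem}

The other two theorems concern all schemes. A class of admissible signals is called \emph{asymptotic} if, together with any $r$, it contains every admissible $g$ with $\Omega(g)=\Omega(r)$.

\begin{theorem}\label{thm3}
Let Assumption~\ref{as1} hold and let $\mathcal{G}$ not be complete. An asymptotic class is solvable if and only if all its members are predictable. Thus the predictable signals form the largest solvable asymptotic class.
\end{theorem}

\begin{theorem}\label{thm4}
Let Assumption~\ref{as1} hold.
\begin{enumerate}
\item[(i)] Let $M_0,M_1,\ldots$ be positive with $M_l^2\leq M_{l-1}M_{l+1}$. The class of smooth signals satisfying $\sup_t|r^{(l)}(t)|\leq M_l$ for all $l\geq0$ is solvable if and only if
\begin{equation}\label{eq:DC}
\sum_{l\geq1}M_{l-1}/M_l=\infty.
\end{equation}
\item[(ii)] Fix $\epsilon_1,\epsilon_2>0$. Suppose that a scheme keeps all inter-event intervals at least $\tau$ on all profiles satisfying Assumption~\ref{as2} with these constants. Then, for one such profile,
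\[
\limsup_{t\to\infty}\max_i|\tilde x_i(t)|\geq\frac1n\min\Bigl\{\epsilon_1,\frac{\epsilon_2\tau}{4}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm1}--\ref{thm4} are proved in Appendices~\ref{app1}--\ref{app4}.

\subsection{Some discussions}\label{sec3.5}
Table~\ref{tab1} places these results next to the closest earlier ones.

\begin{table*}[!t]
\centering
\caption{Guarantees for DAC with communication at discrete instants.}
\label{tab1}
\renewcommand\arraystretch{1.2}
\begin{tabular}{l l l l}
\hline
work&knowledge of the references&limiting error&inter-event intervals\\
\hline
\cite{Kia,Qian}&no model&bounded&uniformly positive\\
\cite{GeorgeYi}&no model&zero&Zeno-free\\
\cite{Zhu,Tutorial}&known linear model&zero at the sampling instants&constant\\
\cite{VanScoy}&known bandwidth&arbitrarily small&constant\\
this paper&no model, admissible&$O(\theta+\epsilon_2\tau)$&at least any prescribed $\tau$\\
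this paper&no model, predictable&zero&at least any prescribed $\tau$, and tending to infinity\\
\hline
\end{tabular}
\end{table*}

\subsubsection{Discussion on the signal class}
The sequence $M_l=(l!)^2$ violates (\ref{eq:DC}), while its class satisfies the hypotheses of \cite{Xu}. By Theorem~\ref{thm4}(i), the conclusions claimed there cannot be recovered by another proof or by another deterministic algorithm. The hypothesis has to change, and Theorem~\ref{thm3} identifies the weakest asymptotic replacement. Its exclusion of complete graphs does not affect designs that are meant to work on all connected graphs.

The agents never have to decide whether their references are predictable. If they are not, the choice $\theta=\tau$ gives a limiting error $O(\tau)$. By Theorem~\ref{thm4}(ii), this order is optimal as $\tau\to0$ for fixed $\mathcal{G}$, $\epsilon_1$ and $\epsilon_2$.

\subsubsection{Discussion on the event-based communication}
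Once the forecasts are accurate, the rare rounds of high level complete the averaging long before the target time arrives. The frequent rounds of low level then stay silent, but they remain available in case a forecast is revised. Neither the dependence of the events on the signals nor the growth of the packets can be dropped, as the next result shows. It is proved in Appendix~\ref{app5}.

\begin{proposition}\label{prop1}
In each of the following cases, there is a predictable profile on which some estimation error does not tend to zero.
\begin{enumerate}
\item[(i)] The broadcast times of some agent do not depend on the profile and leave arbitrarily long gaps.
\item[(ii)] Packets come from a finite alphabet, and each agent can broadcast only on a fixed periodic grid.
\end{enumerate}
\end{proposition}

\subsubsection{Discussion on robustness and cost}
Packet losses, corrupted tables and link changes that occur before some finite time affect only a bounded set of target times. The proofs use only later targets, so Theorems~\ref{thm1} and~\ref{thm2} survive such faults without a restart, provided that the agents know their current out-degrees. If an undirected network splits, the theorems apply to each component and its own average.

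The scheme assumes exact measurements. Each agent stores and searches its whole history, and a packet describes a piece of trajectory rather than one sample. No convergence rate is claimed, and none can hold uniformly on the predictable class. Indeed, the trial profiles in the proof of Theorem~\ref{thm4}(ii) are eventually zero, yet they cause errors of fixed size arbitrarily late.

\section{An example}\label{sec4}
A finite simulation cannot distinguish a small limiting error from a zero one. The comparison with \cite{Xu} is therefore made analytically.

\subsection{Setting}
Take two agents that hear each other, with $r_1(t)=\sin t$ and $r_2(t)=0$. On this network the algorithm of \cite{Xu} reads
\begin{gather*}
x_i=z_i+r_i,\quad\dot z_1=-\gamma z_1-c\chi,\quad\dot z_2=-\gamma z_2+c\chi,\\
\chi(t)=\frac{\hat x_1(t)-\hat x_2(t)}{|\hat x_1(t)-\hat x_2(t)|+\mu(t)}.
\end{gather*}
In this section $z_i$ is a scalar state, $\gamma>0$, $\hat x_i$ is the last broadcast value of $x_i$, $\mu$ is positive and decreasing, and $c(t)$ is an adaptive gain. Agent $i$ broadcasts when a variable $f_i$ reaches zero. This variable is then reset to $\bar f_i>0$, and it decreases at a rate of at most $\delta_i+\beta_i|c|\,|\hat x_i-x_i|$, with constants $\delta_i,\beta_i>0$. Theorem~1 of \cite{Xu} asserts that $\tilde x_i\to0$ and that $c$ tends to a constant $c_\infty>0$.

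\subsection{Estimation and triggering performance}
\begin{proposition}\label{prop2}
In this example, that assertion is false for every choice of parameters and initial values.
\end{proposition}

\begin{IEEEproof}
Suppose that it holds. Then $c$, $x_i$ and $\hat x_i$ are bounded, so the inter-event intervals have a positive lower bound. The difference $e=x_1-x_2$ tends to zero and satisfies
\[
\dot e=-\gamma e+g-2c\chi,
\]
where $g(t)=\gamma\sin t+\cos t=A\cos(t-t^*)$ for some $A>0$ and $t^*$.

On the intervals $t^*+2\pi N+[\pi/6,\pi/3]$ one has $g\geq A/2$ and $\dot g\leq-A/2$. The number of events in such an interval is bounded independently of $N$. Hence each contains an event-free subinterval of a fixed length $2h$. Let $J_1$ and $J_2$ be its first and second halves. Integrating the equation for $e$ and using $|\chi|\leq1$ gives
\[
2c_\infty\int_{J_l}\chi\,\mathrm{d}t=\int_{J_l}g\,\mathrm{d}t+o(1),\qquad l=1,2,
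\]
as $N\to\infty$. For large $N$ the right side is positive, so the constant $\hat x_1-\hat x_2$ is positive on $J_1\cup J_2$. Since $\mu$ decreases, $\chi$ increases there, and $\int_{J_1}\chi\leq\int_{J_2}\chi$. This contradicts $\int_{J_1}g-\int_{J_2}g\geq Ah^2/2$.
\end{IEEEproof}

Both references are predictable. On the same example, the scheme of Section~\ref{sec3} therefore has zero limiting error for every $\tau$, and its event frequency tends to zero.

\section{Conclusion}\label{sec5}
Bounds on the references and their first derivatives do not allow a deterministic scheme to combine exact DAC with a positive minimum inter-event interval. Predictability does, and on graphs that are not complete it is the weakest asymptotic hypothesis that does. One model-free scheme covers all predictable references on all strongly connected digraphs, with inter-event intervals that respect any prescribed lower bound and tend to infinity. Convergence rates and bounded-memory implementations for particular subclasses, as well as measurement noise, remain to be studied.

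\appendices
\section{Proof of Theorem~\ref{thm1}}\label{app1}
Three lemmas are needed. The first concerns the forecasts.

\begin{lemma}\label{le1}
Under Assumption~\ref{as2}, there is a sequence $o_k\to0$ such that
\begin{equation}\label{eq:fc}
|p_i^k(s)-r_i(s)|\leq o_k+2\epsilon_2(s-t_k),\qquad s\geq t_k.
\end{equation}
If $r_i$ is predictable, then for every $H>0$,
\begin{equation}\label{eq:fc2}
\lim_{k\to\infty}\ \sup_{t_k\leq s\leq t_k+H}|p_i^k(s)-r_i(s)|=0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Omit the index $i$ and fix $\delta>0$. The family $\{r^{t_l}:l\geq1/\delta\}$ is totally bounded, so finitely many of its members form a $\delta$-net for it. For large $k$ their indices are at most $k/2$, and then $D(k,l(k))\leq2\delta$. Thus $o_k=D(k,l(k))\to0$, and in particular $l(k)\to\infty$.

The argument of $r$ in (\ref{eq:p}) is within $s-t_k$ of $t_{l(k)}$, and $|r(t_{l(k)})-r(t_k)|\leq o_k$. The Lipschitz bound now gives (\ref{eq:fc}).

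For large $k$ one has $t_{l(k)}+H\leq t_k$. Hence, uniformly in $u\in[0,H]$,
\[
|p^k(t_k+u)-r(t_{l(k)}+u)|\leq\epsilon_2\tau2^{-m_k}\to0.
\]
If (\ref{eq:fc2}) failed, then along a subsequence $r^{t_k}$ and $r^{t_{l(k)}}$ would converge to two elements of $\Omega(r)$ that differ somewhere on $[0,H]$. They agree on $(-\infty,0]$ because $o_k\to0$. This contradicts predictability.
\end{IEEEproof}

Now fix a target $s\geq\tau$ beyond the supports of all initial tables. Call $\lfloor s/\tau\rfloor-1-k$ the \emph{lead} of round $k$, and call the round \emph{active} if $s\in I_k$. A round is active exactly when its lead lies in $[0,4^{v_k})$. Two counting facts follow.
\begin{enumerate}
\item[(C1)] At most $2^v$ active rounds have level $v$. So the thresholds of the active rounds of level at least $V$ add up to at most $\sum_{v\geq V}2^v\theta_v\leq2^{V+1}\theta_V$.
\item[(C2)] For fixed $V$ and all large $s$, every round with lead in $[0,4^V)$ has $m_k\geq V$. Such a round is active whenever $2^V$ divides $k$.
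\end{enumerate}

Let $k_1<\cdots<k_N$ be the active rounds. Stack the entries of all agents at the target $s$. Write $p^a$ and $y^a$ for the vectors formed in round $k_a$, and $\hat y^a$ and $z^a$ for the stored vectors after that round, with $z^0=\hat y^0=0$. Let $r=(r_1(s),\ldots,r_n(s))^T$ and
\[
f^a=p^a-r,\quad e^a=\hat y^a-y^a,\quad\zeta^a=z^a+r-\Phi r.
\]
The last active round ends no later than time $s$, so
\begin{equation}\label{eq:out}
\zeta_i^N=\xi_i(s)-n\phi_i\bar r(s).
\end{equation}

Clearly $\|f^a\|\leq2\epsilon_1$. By (\ref{eq:trig}) and (\ref{eq:refresh}), $\|e^a\|\leq\theta_{v_{k_a}}$, whichever agents trigger. Equations (\ref{eq:y}) and (\ref{eq:z}) become
\begin{equation}\label{eq:yz}
y^a=\zeta^{a-1}+\Phi r+f^a,\qquad z^a=W\hat y^a-p^a.
\end{equation}
Since $W\Phi=\Phi$, it follows that
\[
\zeta^a=W\zeta^{a-1}+(W-I)f^a+We^a,\quad\zeta^0=(I-\Phi)r.
\]
Iterating and using (\ref{eq:norm}) and (\ref{eq:mix}) yields
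\begin{equation}\label{eq:master}
\|\zeta^a\|\leq\kappa\epsilon_1\rho^a+2\kappa\sum_{b=1}^a\rho^{a-b}\|f^b\|+\sum_{b=1}^a\theta_{v_{k_b}}.
\end{equation}

\begin{lemma}\label{le2}
Under Assumptions~\ref{as1} and~\ref{as2},
\[
\limsup_{s\to\infty}\|\zeta^N\|\leq2\theta+40\kappa(1-\rho)^{-3}\epsilon_2\tau.
\]
\end{lemma}

\begin{IEEEproof}
Fix $l\geq0$ and take the least $v\geq0$ with $2^v\geq l+1$. By (C2), for large $s$ at least $l+1$ active rounds have lead below $4^v$. Hence $N\to\infty$ as $s\to\infty$, and
\[
s-t_{k_{N-l}}\leq(4^v+1)\tau\leq5(l+1)^2\tau.
\]
By (\ref{eq:fc}), $\limsup_s\|f^{N-l}\|\leq10(l+1)^2\epsilon_2\tau$. Put $a=N$ in (\ref{eq:master}). The last sum is at most $2\theta$ by (C1). The middle sum is handled by dominated convergence and $\sum_{l\geq0}(l+1)^2\rho^l\leq2(1-\rho)^{-3}$.
\end{IEEEproof}

The next lemma is the central step. It shows that the accuracy reached in rounds of high level is not spoiled by the later rounds, although their thresholds are much larger.

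\begin{lemma}\label{le3}
Let Assumptions~\ref{as1} and~\ref{as2} hold and let all references be predictable. For every sufficiently large integer $V$ there is $S_V$ with the following property. If $s\geq S_V$ and the active round $k_a$ has lead below $4^{V-1}$, then
\[
\|\zeta^a\|\leq2\cdot4^V\theta_V,\qquad\|y^a-\hat y^{a-1}\|\leq4^{V+1}\theta_V.
\]
\end{lemma}

\begin{IEEEproof}
Put $K=2\kappa/(1-\rho)$. Since $\rho^{2^{V-1}}/\theta_V\to0$, every large $V$ satisfies $V\geq2$ and
\begin{equation}\label{eq:V}
(K+2+2^{V+1})\theta_V+3K\epsilon_1\rho^{2^{V-1}}\leq4^V\theta_V.
\end{equation}
By (\ref{eq:fc2}), one can choose $S_V$ so that, for $s\geq S_V$, fact (C2) applies and $\|f^b\|\leq\theta_V$ in every active round with lead below $4^V$.

Let $k_1,\ldots,k_c$ be the active rounds with lead at least $4^{V-1}$. All of them have level at least $V$. By (C2), at least $(4^V-4^{V-1})/2^V\geq2^{V-1}+1$ of them have lead below $4^V$. Therefore $c>2^{V-1}$, and $\|f^b\|\leq\theta_V$ for all $b\geq c-2^{V-1}$. From (\ref{eq:master}) and (C1),
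\[
\|\zeta^{c-1}\|\leq3K\epsilon_1\rho^{2^{V-1}}+K\theta_V+2^{V+1}\theta_V.
\]
Set $h^a=\hat y^a-\Phi r$. Then $h^c=\zeta^{c-1}+f^c+e^c$, and (\ref{eq:V}) gives $\|h^c\|\leq4^V\theta_V$.

For $a>c$, (\ref{eq:yz}) yields
\begin{equation}\label{eq:late}
y^a-\Phi r=Wh^{a-1}+f^a-f^{a-1},\quad\zeta^a=Wh^a-f^a.
\end{equation}
If agent $i$ does not trigger, then $h_i^a=h_i^{a-1}$. If it does, then $h_i^a$ is within $\theta_V$ of $(y^a-\Phi r)_i$, because $m_{k_a}\geq V$. The norm is a weighted maximum and $\|W\|=1$, so
\[
\|h^a\|\leq\|h^{a-1}\|+3\theta_V,
\]
whichever agents trigger. Since $N-c\leq4^{V-1}$, one obtains $\|h^a\|\leq\frac74\,4^V\theta_V$ for $c\leq a\leq N$.

By (\ref{eq:late}) and $V\geq2$, for $a>c$ each of $\zeta^a$, $y^a-\Phi r$ and $h^{a-1}$ has norm at most $2\cdot4^V\theta_V$. Finally, $y^a-\hat y^{a-1}=(y^a-\Phi r)-h^{a-1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
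Round $k_N$ has lead $0$, and $4^V\theta_V\to0$. For predictable references, Lemma~\ref{le3} and (\ref{eq:out}) therefore give $\xi_i(t)-n\phi_i\bar r(t)\to0$. Applied to the auxiliary copy, whose references are constant, this gives $\omega_i(t)\to n\phi_i>0$ in all cases. For large $t$, (\ref{eq:x}) then yields
\[
\tilde x_i=\frac{(\xi_i-n\phi_i\bar r)+(n\phi_i-\omega_i)\bar r}{\omega_i}.
\]
This proves (i). Together with Lemma~\ref{le2} and (\ref{eq:norm}), it proves (ii) with $C=40\kappa/(n\underline{\phi}^2(1-\rho)^3)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm2}}\label{app2}
\begin{IEEEproof}
Agent $i$ broadcasts only at the times $k\tau+\varsigma_i$, so its inter-event intervals are at least $\tau$.

For large $k$, the window $I_k$ lies beyond the supports of the initial tables. The grids of mesh $2^{-m_k}\tau$ are nested, so $y_i$ is constant on each of the at most $8^{m_k}$ grid cells in $I_k$. By (\ref{eq:yz}), (\ref{eq:master}) and (C1), its values are bounded uniformly in $k$. Each rounded value is thus described by an integer of $O(1+m_k^2)$ bits. A packet has $O(8^{m_k}(1+m_k^2))=o(10^{m_k})$ bits, and $10^{m_k}\leq B(t_k)$.

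Now let the references be predictable. Take $V$ so large that Lemma~\ref{le3} applies and $4^{V-2}\underline{\phi}\geq1$. Consider a round with $t_{k+1}\geq S_V$ and $v_k\leq V-1$. For every target $s\in I_k$ this round is active, with lead below $4^{V-1}$. By Lemma~\ref{le3} and (\ref{eq:norm}), the left side of (\ref{eq:trig}) is at most
\[
4^{V+1}\theta_V/\underline{\phi}\leq4^{2V-1}\theta_V=\theta_{V-1}\leq\theta_{v_k}.
\]
Hence no agent triggers. The same argument applies to the auxiliary copy. All sufficiently late events therefore occur in rounds divisible by $2^V$, and those of one agent are at least $2^V\tau$ apart. Since $V$ can be arbitrarily large, the theorem follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm3}}\label{app3}
The lower bounds use the following indistinguishability lemma.

\begin{lemma}\label{le4}
Let two profiles differ only in the reference of agent $j$ and agree on $[0,a]$. Let the two values of $r_j(s)$ differ by at least $\Delta$ at some $s\in[a,a')$. Suppose that one of the following holds:
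\begin{enumerate}
\item[(i)] agent $j$ is silent on $[a,a')$ under both profiles;
\item[(ii)] for some $i\neq j$, all agents in $\mathcal{N}_i$ are silent on $[a,a')$ under both profiles.
\end{enumerate}
Then, under one of the profiles, some agent has an error of magnitude at least $\Delta/(2n)$ at time $s$.
\end{lemma}

\begin{IEEEproof}
By (P1), the broadcasts before $a$ coincide. Apply (P2) to the set of all agents other than $j$ in case (i), and to $\{i\}$ in case (ii). In both cases some agent has the same estimate at time $s$ under the two profiles, whereas the two averages differ by at least $\Delta/n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm3}]
Sufficiency follows from Theorems~\ref{thm1} and~\ref{thm2}, and the predictable class is asymptotic by definition. For necessity, let $r$ be admissible but not predictable, and fix a scheme. We construct admissible references $g_1,\ldots,g_n$ with $\Omega(g_j)=\Omega(r)$ on which it fails. The idea is to make all in-neighbors of one agent broadcast just before a distant reference takes an unforeseeable turn.

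There are distinct $q,q'\in\Omega(r)$ that agree on $(-\infty,0]$. After a common translation, they still agree there and differ at arbitrarily small positive times. For each integer $\nu\geq1$ choose $\sigma_\nu\in(0,1/\nu)$ with
\[
\Delta_\nu=|q(\sigma_\nu)-q'(\sigma_\nu)|>0.
\]
Since $\mathcal{G}$ is not complete, the agents can be numbered so that $n\notin\mathcal{N}_1$.

\emph{Step 1: one stage.}
The references have the form $g_j(t)=r(\psi_j(t))+\beta_j(t)$ and are built in stages $k=1,2,\ldots$. Stage $k$ starts at a time $T$, with $\beta_j(T)=0$ and with a counter $\nu$. Initially $T=0$, $\psi_j(0)=0$, $\nu=1$ and $\alpha_0=0$.

Put $\delta=\min\{1/(2k),\Delta_\nu/16\}$. Choose $\alpha_k'>\alpha_{k-1}$ and then $\alpha_k\geq\max\{\alpha_k',T\}+k$ such that
\[
\dist(r^{\alpha_k'},q')\leq\delta,\qquad\dist(r^{\alpha_k},q)\leq\delta.
\]
Let $a_j=\alpha_k+(j-1)/\nu$ for $j=1,\ldots,n+1$. On $[T,a_j)$, let $\beta_j=0$ and let $\psi_j$ run affinely from $\psi_j(T)$ to $\alpha_k$. Take $\alpha_k$ so large that all these slopes are within $\delta$ of $1$. For $t\geq a_j$, agent $j$ has two options:
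\begin{align*}
\text{stay: }\ &\psi_j(t)=\alpha_k+t-a_j,\qquad\beta_j(t)=0;\\
\text{jump: }\ &\psi_j(t)=\alpha_k'+t-a_j,\\
&\beta_j(t)=(r(\alpha_k)-r(\alpha_k'))\max\{0,1-t+a_j\}.
\end{align*}
Both options make $g_j$ continuous, and $|r(\alpha_k)-r(\alpha_k')|\leq2\delta$ because $q(0)=q'(0)$. The two versions of $g_j$ agree on $[0,a_j]$. At time $a_j+\sigma_\nu<a_{j+1}$ they differ by at least
\[
\Delta_\nu-2e\delta-2\delta\geq\Delta_\nu/2.
\]
This defines $2^n$ trial profiles. Their components are admissible and eventually coincide with translates of $r$, so they belong to every asymptotic class containing $r$.

\emph{Step 2: forcing an error or two close events.}
We claim that, for some trial profile, one of the following occurs during $[a_1,a_{n+1})$:
\begin{enumerate}
\item[(A)] some error has magnitude at least $\Delta_\nu/(4n)$;
\item[(B)] some agent broadcasts twice.
\end{enumerate}
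Suppose that (A) occurs for no trial profile. Treat $j=1,\ldots,n-1$ in turn, with the earlier options fixed and the later ones set to stay. By Lemma~\ref{le4}(i), one option of agent $j$ makes it broadcast in $[a_j,a_{j+1})$. Fix that option. By (P1), the later choices do not affect this broadcast. Finally, by Lemma~\ref{le4}(ii) with $j=n$ and $i=1$, one option of agent $n$ makes an agent of $\mathcal{N}_1$ broadcast in $[a_n,a_{n+1})$. That agent is not $n$, so (B) occurs. This proves the claim.

Adopt such a trial profile up to time $\alpha_k+n+1$, where the next stage starts. Increase $\nu$ by one if (B) occurred. By (P1), the later stages preserve what has occurred. If (B) occurs in infinitely many stages, there are inter-event intervals shorter than $n/\nu$ for every $\nu$. Otherwise $\nu$ is eventually constant and (A) occurs in all late stages. In both cases the scheme fails on the resulting profile.

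\emph{Step 3: the limit signals.}
Omit the index $j$. The signal $g$ is continuous and bounded, and the slopes of $\psi$ and $\beta$ between jumps are bounded. So $g$ is admissible. As $t\to\infty$, one has $\beta(t)\to0$ and $\psi(t)\to\infty$, and the slopes of $\psi$ tend to $1$. Consequently,
\begin{equation}\label{eq:shadow}
\dist(g^{s_l},r^{\psi(s_l)})\to0
\end{equation}
whenever $s_l\to\infty$ and the distance from $s_l$ to the jumps of $\psi$ tends to infinity.

Let $g^{s_l}\to f$ with $s_l\to\infty$. If (\ref{eq:shadow}) applies to a subsequence, then $f\in\Omega(r)$. Otherwise, along a subsequence, $s_l-b_l$ converges to a number $u$ for suitable jump times $b_l$. The gaps between jumps tend to infinity, so $g^{b_l}$ converges to the function that equals $q$ on $(-\infty,0]$ and $q'$ on $[0,\infty)$. That function is $q'$. Hence $f=q'(u+\cdot)\in\Omega(r)$, and $\Omega(g)\subseteq\Omega(r)$.

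Conversely, between successive jumps in stages $k<k^+$, the function $\psi$ runs continuously through $[\alpha_k',\alpha_{k^+})$. If there are only finitely many jumps, it eventually runs through a half-line. The two ranges adjacent to a jump in stage $k$ overlap in $[\alpha_k',\alpha_k)$, which has length at least $k$. Thus any sequence tending to infinity is eventually of the form $\psi(s_l)$, with $s_l$ as required for (\ref{eq:shadow}). This gives $\Omega(r)\subseteq\Omega(g)$ and completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm4}}\label{app4}
Two classical results are used.

\begin{lemma}[{\cite[Theorem 19.11]{Rudin}, \cite[Theorem 1.3.5]{Hormander}}]\label{le5}
(i) Let $(M_l)$ be positive and log-convex and satisfy (\ref{eq:DC}). Let $f\in C^\infty(\mathbb{R})$ satisfy $\sup|f^{(l)}|\leq cM_l$ for some $c$ and all $l\geq0$. If $f$ and all its derivatives vanish at one point, then $f=0$.

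(ii) Let $\lambda_0\geq\lambda_1\geq\cdots>0$ have a finite sum $\lambda$. There is $u\in C^\infty(\mathbb{R})$, supported in $[0,\lambda]$, with $\int u=1$ and $\sup|u^{(l)}|\leq2^l/(\lambda_0\cdots\lambda_l)$ for all $l\geq0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm4}]
(i) Suppose that (\ref{eq:DC}) holds. By the Arzel\`a--Ascoli theorem, the limit signals of a member of the class are smooth and obey the same bounds on $\mathbb{R}$. Lemma~\ref{le5}(i), applied to the difference of two limit signals, shows that every member is predictable. Theorems~\ref{thm1} and~\ref{thm2} then apply.

Suppose instead that the series converges. In Lemma~\ref{le5}(ii) take $\lambda_0=\eta$ and $\lambda_l=\min\{\eta,2M_{l-1}/M_l\}$. This sequence is nonincreasing, and its sum tends to zero with $\eta$. For fixed $\eta$, one has $\lambda_l=2M_{l-1}/M_l$ for all large $l$, so $2^l/(\lambda_0\cdots\lambda_l)=O(M_l)$. After multiplication by a small constant, we obtain for each $\nu\geq1$ a smooth function $u_\nu\neq0$, supported in $[0,1/\nu]$, with $\sup|u_\nu^{(l)}|\leq M_l$ for all $l$.

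Fix a scheme and put $r_2=\cdots=r_n=0$. Build $r_1$ on consecutive slots $[a,a+1/\nu)$, starting with $a=0$ and $\nu=1$. In each slot, compare the two trial profiles that continue with $\pm u_\nu(t-a)$ and vanish afterwards. By Lemma~\ref{le4}(i), one of the signs produces in this slot either a broadcast of agent $1$ or an error of magnitude at least $\max|u_\nu|/n$. Adopt that sign. Increase $\nu$ by one whenever two consecutive slots of the current length both contain a broadcast of agent $1$.

The $l$th slot has length at least $1/l$, so the slots cover $[0,\infty)$, and the resulting signal belongs to the class. By (P1), the outcome of each slot is preserved. If $\nu\to\infty$, agent $1$ has inter-event intervals shorter than $2/\nu$ for every $\nu$. Otherwise, an error of fixed size occurs in at least one of any two consecutive late slots. Hence the class is not solvable.

(ii) Repeat the construction with slots of fixed length $\tau/2$, using the symmetric triangular pulse of height $\min\{\epsilon_1,\epsilon_2\tau/4\}$ in place of $u_\nu$. The signal satisfies Assumption~\ref{as2}. Two consecutive slots cannot both contain a broadcast of agent $1$, so the stated error occurs in one of them.
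\end{IEEEproof}

\section{Proof of Proposition~\ref{prop1}}\label{app5}
\begin{IEEEproof}
(i) Choose successive disjoint intervals on which the agent is silent, with lengths that are at least $1$ and tend to infinity. Let its reference be a symmetric triangular pulse of height $\pm1$ on each interval and zero elsewhere, and let the other references vanish. By Lemma~\ref{le4}(i) and (P1), the signs can be chosen one after another so that each interval contains an error of magnitude at least $1/n$. The slopes tend to zero, so all limit signals are constant and the profile is predictable.

(ii) Let $A_1,A_2,\ldots$ be independent and uniform on $[0,1]$. Put
\[
r_2(t)=\sum_{k\geq1}A_k\Bigl(\frac{\sin\pi(t-k)}{\pi(t-k)}\Bigr)^2
\]
and $r_j=0$ for $j\neq2$. The sum is bounded and holomorphic on a strip, hence predictable, and $r_2(k)=A_k$. By (P2), there is a constant $L$ such that the vector $(x_1(1),\ldots,x_1(T))$ takes at most $L^T$ values for every integer $T\geq1$. Let $\eta=1/(4nL)$. For fixed $T_0$, the probability that $|x_1(k)-A_k/n|\leq\eta$ for all $T_0<k\leq T$ is at most
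\[
L^T(2n\eta)^{T-T_0}=(2L)^{T_0}2^{-T},
\]
which tends to zero as $T\to\infty$. Hence, almost surely, $|\tilde x_1(k)|>\eta$ for infinitely many $k$.
\end{IEEEproof}

\end{document}
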